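# IDENTIFICATION OF MOST OF A RANDOM BOOLEAN NETWORK OF LARGE INDEGREE FROM THE RESPONSES OF A SINGLE GENE TO CHOSEN INITIAL STATES

Claude

*Autonomous unpublished manuscript*

Akutsu, Miyano and Kuhara (PSB99, 17-28, 1999) showed that a Boolean network of $n$ genes and bounded indegree is determined by $O(\log n)$ random state transitions, that is, by $O(n\log n)$ measured values spread over all the genes. This paper shows that, for random networks of large indegree, most of the network can be found from the same order of measurements taken on *one* gene. Precisely, let every gene have $K$ random inputs and a uniformly random Boolean function, where $K$ is a sufficiently large constant. Suppose that the dynamics is synchronous and noiseless and that any initial state can be prepared. We give an $O(n^2\log n)$ time algorithm that measures one gene $O(n\log n)$ times. For large $n$, with probability at least $1-2^{3-K}$, it finds the inputs and the functions of all but $K^{18}e^{-K}n$ genes. The order $n\log n$ is optimal, and no algorithm can miss fewer than $e^{-K}n/2$ genes on average. For $K\le 2$, one gene reveals only $o(n)$ of the nonconstant functions on average, however many experiments are made.

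## 1 Introduction

The theory of genetic network identification usually assumes that a gene must be measured if its regulation is to be found. Liang, Fuhrman and Somogyi [15] observed that few INPUT/OUTPUT pairs of complete expression patterns determine a Boolean network. Akutsu, Miyano and Kuhara [2] proved that $\Theta(\log n)$ pairs are necessary and sufficient for bounded indegree. Designed experiments have also been studied, using gene disruptions [1] or chosen INPUT patterns [6]. These methods read the OUTPUT of the gene being identified.

Much less is known when most genes are never read. Identification of Boolean control networks from their outputs [8] uses matrices of exponential size. Algorithms for learning typical automata [13] are polynomial in the number of states, which is $2^n$ here. Work on observation nodes [17] determines the state of a network that is already known. The value of a gene at time $t$ is a read-once formula for small $t$, and such formulas are learnable from queries [7]. In a random network, however, this description fails once the formula contains about $\sqrt n$ genes.

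The closest earlier result is that of Angluin, Aspnes, Chen and Wu [3], who learn circuits from a single output wire. Their experimenter may overwrite any set of internal wires during the computation. In our setting only the initial state is prepared, and the network then runs freely.

The contribution of this paper is an algorithm for this setting. It applies to Kauffman's random networks [14], the kind used in the experiments of [2], when the indegree $K$ is a sufficiently large constant. From $O(n\log n)$ measurements of one gene, it identifies all but a fraction $K^{18}e^{-K}$ of the genes, with probability at least $1-2^{3-K}$ for large $n$ (Theorems 1 and 2). The number of measurements is optimal up to a factor depending on $K$, and the missed fraction is optimal up to a polynomial in $K$ (Theorem 3). We know of no earlier polynomial time method that identifies even a positive fraction of the genes in this setting.

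The algorithm rests on three observations.

1. A small change of the initial state either disappears quickly or spreads through the network. One gene therefore tells whether two nearby initial states have the same future.
2. This information reveals the functions applied in the first and second time steps, although it does not reveal the genes to which they belong.
3. The second step repeats the first. Matching the two steps against each other gives the missing names.

Several tools are borrowed. The recursion for the distance between trajectories is that of Derrida and Pomeau [11], and we justify it for the required time by the method of types [9]. Following differences through an iterated map is the basic idea of differential cryptanalysis [5]. The score in STEP (1) is the stable influence of Fourier analysis [16]. The pruning in STEP (4) is related to $k$-core graph alignment [10].

## 2 Random Boolean Network and Its Identification

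### 2.1 Random Boolean Network

Let $V=\{1,\dots,n\}$ be the set of genes. A *state* is a vector $x\in\{-1,1\}^V$. Each gene $v$ receives $K$ *inputs*, chosen uniformly from $V$, and a function $f_v$, chosen uniformly from the $2^{2^K}$ Boolean functions. All choices are independent. The next state $F(x)$ is obtained by applying every $f_v$ to the values of its inputs.

A gene is a *child* of each of its inputs, and arrows point from inputs to children. Distances ignore the direction of the arrows, and $B(k,\rho)$ is the ball of radius $\rho$ around gene $k$. The *damage* between two trajectories at time $t$ is the set of genes on which they then differ.

Throughout, $K$ is fixed and $n\to\infty$. Hidden constants may depend on $K$, and *with high probability* means with probability $1-o(1)$. Except in Section 4 and in the example of Section 2.2, $K$ is assumed to exceed a large absolute constant.

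We use the standard local description of such a graph. Let $\mathbb T$ be the random tree grown from a root as follows. Every gene reached receives new inputs until it has $K$, a Poisson($K$) number of new children, and a uniform function. A ball of radius $O((\ln\ln n)^2)$ has $n^{o(1)}$ genes with high probability. Breadth-first exploration therefore couples it to the corresponding ball of $\mathbb T$ with high probability. Exploring two balls gives a law of large numbers: the fraction of genes whose ball of fixed radius has a given property converges in probability to its probability in $\mathbb T$.

In $\mathbb T$, a gene with a damaged input and an unexposed function becomes damaged with probability $1/2$. Hence the damage caused by negating one gene is a branching process with Poisson($K/2$) offspring. It dies out with probability at most $2e^{-K/2}$. Otherwise its size divided by $(K/2)^t$ has a positive limit almost surely [4].

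An argument of a function is *pivotal* at a point if negating it changes the value. Two functions are *equivalent* if one is obtained from the other by permuting arguments, negating arguments, and possibly negating the value. A function $f$ of $K$ variables is *generic* if the following hold.

- **(G1)** At a uniform point, $|\mathbb Ef|\le K^{-3}$, and each variable is pivotal with probability between $0.4$ and $0.6$.
- **(G2)** Whether a variable is pivotal depends on every other variable. After any one variable is fixed, $f$ still depends on all the others.
- **(G3)** $f$ is not of the form $g(h(x_A),x_{\bar A})$ with $h$ Boolean and $2\le|A|\le K-1$.
- **(G4)** Among the $2^{K+1}K!$ transformations defining equivalence, only the identity fixes $f$.

These conditions are preserved by equivalence. Put $\eta=\exp(-2^{K/2})$.

**Proposition 1.** A uniform function is nongeneric with probability at most $\eta$. Every equivalence class has probability at most $\eta$.

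(Proof) By Hoeffding's inequality, each requirement in (G1) fails with probability at most $2\exp(-2^{K-1}K^{-6})$. Each particular violation of (G2) or (G4) is impossible or imposes at least $2^{K-2}$ independent binary constraints on the truth table. For each $A$, at most $2^{2^{K-1}+4}$ functions violate (G3). There are $\exp(O(K\ln K))$ cases in all, so a union bound gives the first claim. The second holds because a class has at most $2^{K+1}K!$ members. □

### 2.2 Identification Problem

One gene, fixed independently of the network, is the *reporter*. In an *experiment* we choose an initial state $x$ and read the reporter in $F^t(x)$ at chosen times $t$. Each value read is one *measurement*. A gene $v$ is *identified* if the algorithm outputs, under the name $v$, the Boolean function $x\mapsto F(x)_v$.

The problem is intractable for arbitrary networks. Take a complete binary tree of AND functions with the reporter at its root. Let each of its $N$ leaves copy itself and enter the tree with an unknown sign. An experiment tests only one of the $2^N$ sign vectors, so exponentially many are needed. This is why we consider random networks.

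## 3 Identification Algorithm

### 3.1 Algorithm

Put
$$\gamma=2^{-K^{10}},\qquad m=\lceil 10^5\gamma^{-2}\ln n\rceil,\qquad T=\lfloor\log_5 n\rfloor .$$
Let $L$ be a constant depending only on $K$, to be fixed in Section 3.3. The *record* of $x$ consists of the values of the reporter at the last $2^L$ times up to $T$. We write $x\approx y$ if $x$ and $y$ have the same record. The algorithm uses the measurements only through this relation.

The basic procedure takes a set $S$ of $K$ genes, an assignment $\alpha$ to some other genes, and a threshold $\tau$.

**TEST($S,\alpha,\tau$).** Make $m$ trials. In each trial, draw a uniform state, overwrite it by $\alpha$, and partition the $2^K$ assignments to $S$ according to $\approx$. The trial *shows* a function $\phi$ if there are exactly two classes, $\phi^{-1}(1)$ and $\phi^{-1}(-1)$. It is *deficient* if it shows a function depending on exactly $K-1$ variables. Accept if some generic $\phi$ is shown with frequency at least $\tau$ and deficient trials have frequency at most $\gamma/10$. In that case return one such $\phi$.

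Fix a representative $g$ of each equivalence class. By (G4), a generic function has a unique expression $\pm g(s_1z_1,\dots,s_Kz_K)$, where $z_1,\dots,z_K$ is an ordering of its variables. We say that $z_i$ has *position* $i$ and *sign* $s_i$. The *edges* of the function join $z_{2i-1}$ and $z_{2i}$ for $i\le K/2$. The end of an edge at $z_i$ has the *color* $(g,i)$.

The algorithm is as follows.

**(1)** For each gene $k$, let $h_k(x)$ be $1$ if negating $x_k$ changes the record, and $0$ otherwise. Draw a uniform state $x$ and a uniform subset $\Delta\subseteq V$, and obtain $y$ by resampling $x$ on $\Delta$. From $m$ such draws estimate, for all $j$ at once,
$$I_k(j)=\mathbb E\big[\,|h_k(x)-h_k(y)|\,(2\cdot 1_{j\in\Delta}-1)\big].$$
Let $N(k)$ consist of the genes with estimate at least $\gamma$. Stop if some $N(k)$ has more than $2/\gamma$ members. A set $S$ of $K$ genes is a *candidate* if $j\in N(k)$ for all distinct $j,k\in S$.

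**(2)** Run TEST($S,\emptyset,\gamma$) for every candidate $S$. Each returned function of the genes in $S$ is a *first gate*. For each first gate $G$, choose one variable as its *key*, and choose an assignment $\alpha_G$ to the other variables that makes the key pivotal. Replace $G$ by $-G$ if necessary, so that it equals its key under $\alpha_G$.

**(3)** Consider every set of $K$ first gates $G_1,\dots,G_K$ with disjoint sets of variables whose keys form a candidate $S$ rejected in STEP (2). Run TEST($S,\bigcup_a\alpha_{G_a},2\gamma$). A returned function, with each key replaced by the formal variable $G_a$, is a *second gate*.

**(4)** The edges of the first gates form a graph $\Gamma_1$ on the genes. The edges of the second gates form a graph $\Gamma_2$ on the first gates. Start with all pairs $(u,G)$ such that $u$ in $\Gamma_1$ and $G$ in $\Gamma_2$ have the same colors, without repetitions, and between $16$ and $K^2$ of them. Each color leads from $(u,G)$ to the pair of opposite endpoints. Repeatedly delete any pair for which more than three colors lead to absent pairs.

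**(5)** For each gene $u$ that remains in exactly one pair $(u,G)$, take one of their colors. Let $s$ and $s'$ be the signs of $u$ and $G$ in the gates supplying that color. Output $ss'G$ as the function of $u$.

**Theorem 1.** The algorithm makes $O(n\log n)$ experiments and measurements, in three rounds. Each experiment lasts $T$ steps. The running time is $O(n^2\log n)$.

(Proof) A gene belongs to at most $(2/\gamma)^K$ candidates. Hence it belongs to the set $S$ of at most $2^{K^{13}}$ tests, and there are $O(n)$ tests. Each test, and each gene in STEP (1), takes $O(\log n)$ experiments and $O(n\log n)$ time. Each experiment has $2^L=O(1)$ measurements. STEP (4) treats $O(n^2)$ pairs of bounded degree and takes $O(n^2)$ time using a queue. □

### 3.2 Analysis of the Reporter

Write $x\sim_R y$ if $F^R(x)=F^R(y)$. We shall show that $\approx$ usually agrees with $\sim_R$ on nearby states. This requires following damage beyond the time for which the tree approximation is valid.

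The *formula* of a gene is the $K$-ary tree of functions obtained by unfolding the network $L$ times from that gene, with the gene names erased. Fix two initial states. The *$t$-type* of a gene consists of its formula and its values in both trajectories at times $0,\dots,t$. There are $O(4^t)$ types. Let $\mu_t$ be their empirical distribution.

The type of a gene is determined by its two initial values, its function, and the types of its inputs. For a distribution $\nu$ on types, let $\Phi\nu$ be the law of the type computed from the initial values of a uniform gene, a uniform function, and $K$ types drawn from $\nu$, all independent.

**Proposition 2.** Let $\Lambda_t=4^t\ln^3n$. For any two fixed initial states and large $n$, with probability at least $1-\exp(-\ln^2n)$, every $t\le T$ and every set $A$ of types satisfy
$$|\mu_t(A)-\Phi\mu_t(A)|\le\sqrt{\Phi\mu_t(A)\,\Lambda_t/n}+\Lambda_t/n. \tag{1}$$

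(Proof) Fix $t$ and a distribution $\nu$ that violates (1) for some $A$. Let $\omega$ be an assignment of types to genes with empirical distribution $\nu$. If $\omega$ is the true assignment, then the function and inputs of every $v$ reproduce $\omega_v$ from $\omega$. These events are independent for different $v$. Their probabilities are $p_v(\omega_v)$, where the laws $p_v$ depend on $\omega$ only through $\nu$ and have average $\Phi\nu$.

Summing over $\omega$, we see that $\Pr(\mu_t=\nu)$ is at most the probability that independent types with laws $p_v$ have empirical distribution $\nu$. Bernstein's inequality, applied to the number of types in $A$, bounds this by $2e^{-\Lambda_t/2}$. There are $(n+1)^{O(4^t)}$ possible $\nu$. Sum over $\nu$ and $t$. □

Let $\theta$ be the mean of a gene's formula when its leaves are independent and uniform. Call the gene *lively* if $\theta^2\le1/2$.

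Extend Boolean functions multilinearly to $[-1,1]^K$. If a uniform function is evaluated at independent arguments with second moment $q$, its value has second moment
$$\psi(q)=\left(\frac{1+q}{2}\right)^K. \tag{2}$$
The map $\psi$ preserves $[0,2^{1-K}]$. By Markov's inequality, the reporter is therefore lively with probability at least $1-2^{2-K}-o(1)$, for every fixed $L$.

**Proposition 3.** Fix $\rho\ge0$ and $\varepsilon>0$. For all sufficiently large constants $R$ and $L$, the following holds for large $n$. Choose the network, a uniform gene $k$ and a uniform state $x$. With probability at least $1-\varepsilon$, either the reporter is not lively, or $\approx$ and $\sim_R$ coincide on all states that agree with $x$ outside $B(k,\rho)$.

(Proof) Clearly $\sim_R$ implies $\approx$. Choose a constant $M$ such that the ball has at most $M$ genes with probability at least $1-\varepsilon/4$. There are then at most $4^M$ pairs of states to consider. For each, let $D_t$ be the size of its damage at time $t$.

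*Initial growth.* Give the genes of $\mathbb T$ levels that increase by one along each arrow. The value of a gene of level $i$ at time $t$ depends only on initial values at level $i-t$. We may therefore follow the damage from each level of the ball separately.

After time $2\rho$, every damaged gene is outside the ball. Its children lie farther from the root and have no other damaged input. From then on, the damage from each level is a Poisson($K/2$) branching process. So, almost surely, every pair either merges or has $D_t\ge10^t$ for all large $t$.

Put $t_0=\lceil(\ln\ln n)^2\rceil$ and use the coupling with $\mathbb T$. If $R$ is large, then with probability at least $1-\varepsilon/4$ every pair that has not merged at time $R$ satisfies $D_{t_0}\ge10^{t_0}$.

*Spreading.* There are polynomially many pairs of states within Hamming distance $M$ of $x$, and $x$ is independent of the network. Thus (1) holds for all these pairs with high probability. Fix a pair satisfying (1) and $D_{t_0}\ge10^{t_0}$.

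If two states of these trajectories differ on a fraction $u$ of the genes, then under $\Phi$ their successors differ with probability
$$\chi(u)=\tfrac12\big(1-(1-u)^K\big)\ge\min(20u,\,0.4).$$
For $t_0\le t<T$ we have $\Lambda_{t+1}=o(\min(10^t,n))$, uniformly in $t$. Induction using (1) gives
$$D_t\ge\min(10^t,n/3)\qquad(t_0\le t\le T).$$

Next compare states at different times, from the same trajectory or from different ones. Under $\Phi\mu_T$, a value at time $0$ and a value at a positive time differ with probability $1/2$. By (1) and induction using $\chi$, states at any two different times up to $T$ differ on at least $n/3$ genes. Consequently, all states of the two trajectories at times between $\log_{10}n$ and $T$ are at mutual distance at least $n/3$.

*Detection.* Choose a uniform gene and two recorded times $s\ne s'$. Let $Y_1,Y_2$ be its values in the two trajectories at time $s$, and $Y_3,Y_4$ its values at time $s'$. Put
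$$Z_s=Y_1Y_2-\theta^2,\qquad Z_{s'}=Y_3Y_4-\theta^2.$$
By (1), $\mu_T$ and $\Phi\mu_T$ have total variation distance $o(1)$. The map $\Phi$ multiplies this distance by at most $K$. We may therefore compute $\mathbb EZ_sZ_{s'}$ under $\Phi^{L+1}\mu_T$, with error $o(1)$.

Under this law the formula consists of independent uniform functions. Its leaves carry independent quadruples of values, independent of the formula. Each quadruple comes from applying one more uniform function to four vectors, any two of which coincide with probability at most $(2/3)^K$. With probability at least $0.9$ the vectors are distinct, and conditionally on this the quadruple is uniform.

Condition on the formula and on the last three coordinates of every quadruple. The conditional mean of a first coordinate has expectation $0$ and second moment $q\le0.1$. The conditional mean $\bar Y_1$ of $Y_1$ is the formula evaluated at these means, and its expectation given the formula is $\theta$. The map $\psi$ preserves $[0,0.1]$ and has derivative at most $1/2$ there. Writing $\psi^L$ for its $L$-th iterate, we obtain from (2)
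$$\mathbb E(\bar Y_1-\theta)^2=\psi^{L}(q)-\psi^{L}(0)\le2^{-L}.$$
The same argument applies to $Y_2$. Since $Z_s=(Y_1-\theta)Y_2+\theta(Y_2-\theta)$ and $|Z_{s'}|\le2$, it follows that
$$|\mathbb EZ_sZ_{s'}|\le4\cdot2^{-L/2}+o(1).$$

The average of $Z_s$ over the $2^L$ recorded times thus has second moment at most $8\cdot2^{-L/2}+o(1)$. At a lively gene that is undamaged at all these times, the average is at least $1/2$. Such genes therefore form a fraction at most $32\cdot2^{-L/2}+o(1)$.

By symmetry, the reporter may be regarded as a uniform gene independent of the network, $k$ and $x$. Take $L$ so large that $4^M\cdot32\cdot2^{-L/2}\le\varepsilon/4$. A union bound finishes the proof. □

### 3.3 Analysis of the Gates

We first examine TEST with $\sim_R$ in place of $\approx$. Let $P(\phi)$ be the probability that a trial shows $\phi$, and $Q$ the probability that it is deficient. Assume that $S$ and the genes fixed by $\alpha$ lie in $B(k,\rho)$, and that $B(k,\rho+2R)$ is a tree.

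We say that $S$ *meets at $c$ with depth $d$* if there are directed paths of length $d$ from its members to $c$, entering $c$ through its $K$ different inputs. The $i$-th gene of a path is evaluated at time $i$, starting with $i=0$. For $d\le R$, define the following events.

- $E_a$: at every interior gene of path $a$, the preceding gene is pivotal.
- $H_a$: for every gene of path $a$ other than $c$, the damage that its negation sends into its children off the path has disappeared by time $R$.
- $C$: the damage from negating $c$ at time $d$ is still present at time $R$.

These events compare both values of a gene on a path, so they do not depend on the assignment to $S$. They are determined by initial values in disjoint branches of the tree, and are therefore independent.

**Proposition 4.**

(a) If $\phi$ is generic and $P(\phi)>0$, then $S$ meets at some $c$ with depth at most $R$, and $f_c$ is equivalent to $\phi$.

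(b) Suppose that $S$ meets at $c$ with depth $d\le R$ and that $f_c$ is generic. A trial shows a generic function exactly when $C$, all $E_a$ and all $H_a$ occur. Up to sign, the function shown is the value of $c$ at time $d$. If every $E_a$ is certain, then $Q=0$.

(c) In the situation of (b), suppose that $\phi$ is generic, $P(\phi)>0$ and $Q\le P(\phi)/3$. Then $\Pr(E_a)\ge3/4$ for every $a$.

(Proof) (a) In a trial showing $\phi$, some gene has value $\pm\phi$ at time $R$. Its value is computed by a read-once formula with all of $S$ among its leaves. Let $c$ be the root of the smallest subformula containing $S$. By (G3), the subformula of each input of $c$ contains at most one member of $S$. Hence each contains exactly one. Thus $\phi$ is $f_c$ composed with functions of one variable, and none of these can be constant.

(b) The varying part of the state at time $R$ consists of descendants of $c$, which depend only on the value of $c$, and of genes in the side branches. Those off path $a$ depend only on the $a$-th variable. Say that this variable *leaks* if they do depend on it. A partition into two classes with a leaking variable is the partition by that variable.

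A function of at least two variables can therefore be shown only if nothing leaks and $C$ occurs, and it is then the value of $c$. That value depends on all $K$ variables exactly when all $E_a$ occur. In that case, nothing leaks exactly when all $H_a$ occur.

(c) Suppose that all the events except $E_a$ occur, and that $E_a$ fails. Nothing leaks, and the trial is deficient by (G2). Independence gives
$$Q\ge P(\phi)\,\frac{1-\Pr(E_a)}{\Pr(E_a)}.\qquad\square$$

We also need a consequence of (G1). In a tree with generic functions and uniform initial values, the means at times $0$, $1$ and $2$ have absolute value at most $(K+1)K^{-3}$. Any $K-1$ independent values of this kind are within total variation distance $1/K$ of uniform. Therefore:

$(*)$ If the other arguments of a generic function are such values, then a given argument is pivotal with probability between $1/3$ and $2/3$.

Now fix the constants. Put $\varepsilon=2^{-K}\gamma\eta/200$. Choose $R_1\ge4$ from Proposition 3 with $\rho=0$, and then $R_2\ge R_1$ with $\rho=4R_1$. Take $L$ large enough for both applications.

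**Proposition 5.** With probability at least $1-5\cdot2^{-K}-o(1)$, all but $e^{-K}n$ of the gates can be assigned to genes so that the following hold.

(a) Each gene $c$ has at most one first gate. It is $G_c=\epsilon_cf_c$, on the inputs of $c$, for some sign $\epsilon_c$.

(b) Each gene $c$ has at most one second gate. It is $\pm f_c(\epsilon_{j_1}G_{j_1},\dots,\epsilon_{j_K}G_{j_K})$, where $j_1,\dots,j_K$ are the inputs of $c$.

(c) All but $6Ke^{-K}n$ genes have both gates.

(Proof) By Hoeffding's inequality, with high probability all estimates and frequencies in the algorithm are within $\gamma/100$ of their means. Assume this. Expanding $h_k$ in the Fourier basis gives
$$I_k(j)=\sum_{A\ni j}2^{1-|A|}\,\widehat h_k(A)^2. \tag{3}$$
Thus $\sum_jI_k(j)\le1$, and the algorithm does not stop in STEP (1).

Call a gene $k$ *reliable* if the following hold.

- $B(k,4R_1+2R_2)$ is a tree, and all functions in $B(k,3)$ are generic.
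- For both $(\rho,R)=(0,R_1)$ and $(4R_1,R_2)$, the relations $\approx$ and $\sim_R$ coincide on all modifications of $x$ inside $B(k,\rho)$, except for a fraction at most $\gamma/100$ of the states $x$.

By Proposition 3 and Markov's inequality, the probability that the reporter is lively and more than $2\eta n$ genes violate the second condition is at most $2^{-K}$. With high probability, at most $2(2K)^3\eta n+o(n)$ genes violate the first. So, with the stated probability, at most $K^4\eta n$ genes are unreliable.

For reliable $k$, defining $h_k$ by $\sim_{R_1}$ instead of $\approx$ changes each $I_k(j)$ by at most $\gamma/50$. The resulting function depends only on $B(k,2R_1)$. Hence $N(k)\subseteq B(k,2R_1)$.

Call a test *proper* if it belongs to STEP (2) and $S$ contains a reliable gene, or if it belongs to STEP (3) and all of $S$ is reliable. The other tests number at most $2^{K^{13}}K^4\eta n\le e^{-K}n$, and we leave their gates unassigned.

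A proper test modifies only genes within distance $4R_1$ of a reliable gene. Its frequencies are therefore within $\gamma/50$ of $P(\phi)$ and $Q$, computed with $R=R_2$. If it accepts, Proposition 4 shows that $S$ meets at some $c$ with some depth $d$, and that every $\Pr(E_a)\ge3/4$.

*Proper tests in STEP (2).* If $d\ge2$, apply $(*)$ to the first interior gene on the path from a reliable member of $S$. This gives $\Pr(E_a)\le2/3$, a contradiction. So $d=1$ and the returned function is $\pm f_c$. We assign it to $c$, which proves (a).

*Proper tests in STEP (3).* The first gates involved have reliable keys, so they are assigned to genes $j_1,\dots,j_K$. The assignment $\alpha$ fixes the inputs of these genes other than the keys.

Suppose that $d=1$. By disjointness no $j_a$ equals $c$, so each $j_a$ is in a side branch. The assignment $\alpha$ forces damage to enter $j_a$. This can only decrease $\Pr(H_a)$, and it affects none of the other events. Without $\alpha$ we therefore have $P(\phi)\ge1.98\gamma$ and $Q=0$. But then STEP (2) accepted $S$, a contradiction.

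Thus $d\ge2$. If the first interior gene of path $a$ is not $j_a$, its other inputs are unaffected by $\alpha$, and $(*)$ gives a contradiction. If $d\ge3$, the same contradiction arises at the second interior gene. Hence $d=2$ and $j_1,\dots,j_K$ are the inputs of $c$. Under $\alpha$, the value of $j_a$ at time $1$ is $\epsilon_{j_a}$ times its key. Proposition 4(b) now gives (b).

*Most gates are found.* Call $c$ *visible* if the following hold.

- All genes in $B(c,2)$ are reliable.
- All genes in $B(c,3)$ have at most $K^2$ children.
- For $d=1$ and for $d=2$, the damage from negating $c$ at time $d$ survives to time $R_2$ with probability at least $1/8$ over the initial state.

To estimate the third condition, work in $\mathbb T$ and fix $d$. Consider a child $c'$ of $c$. Except with probability at most $2K^2\eta$, the functions in its branch that are needed for $(*)$ are generic. By Markov's inequality, except with probability at most $4e^{-K/2}$, negating $c'$ at time $d+1$ causes permanent damage for at least half of the initial states.

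A child with both properties gives $c$ a survival probability of at least $1/6$. Different children have independent branches. So the probability that there is no such child is at most
$$\exp\big(-K(1-2K^2\eta-4e^{-K/2})\big)\le2e^{-K}.$$
The second condition fails with probability at most $e^{-2K}$. When it holds, $B(c,4)$ has at most $K^9$ genes. Each unreliable gene excludes at most $K^9$ genes satisfying the second condition. By the law of large numbers, we may assume that at most $5e^{-K}n$ genes are not visible.

Let $c$ be visible, and let $S$ be its set of inputs, which meets at $c$ with depth $1$. Alternatively, suppose that every input of $c$ has a first gate, and let $S$ consist of their keys. Then $S$ meets at $c$ with depth $2$, and we take $\alpha$ as in STEP (3). In both cases all $E_a$ are certain.

We can extend $\alpha$ inside $B(c,4)\setminus S$ so that no gene on a path, other than $c$, is pivotal for a child off that path. Indeed, (G1) gives suitable values for the other inputs of each such child. Those inputs are initial values or nonconstant functions of initial values, and they lie in disjoint branches.

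The extension makes all $H_a$ occur and does not affect $C$. Therefore $Q=0$, and the function $\phi$ computed by $c$ satisfies
$$P(\phi)\ge2^{-K^9}/8\ge3\gamma .$$
The test will accept if it is performed.

It remains to show that $S$ is a candidate. Take distinct $k,j\in S$ and define $h_k$ by $\sim_{R_1}$. Let $J$ consist of $S$ and the genes fixed by the extension. Given that extension and $x_S$, the mean of $h_k$ is at least $1/8$ if $k$ is pivotal for $\phi$, and is $0$ otherwise.

By (G2), negating $j$ therefore changes $\mathbb E[h_k\mid x_J]$ by at least $1/8$ at some point. Parseval's identity gives
$$\sum_{j\in A\subseteq J}\widehat h_k(A)^2\ge2^{-|J|}/256 .$$
So the right side of (3) is at least $4^{-K^9}/256\ge2\gamma$, and $j\in N(k)$.

Every visible gene thus has a first gate. In the case of depth $2$, the genes in $S$ have no common child, so STEP (2) rejects $S$ and the test in STEP (3) is performed. Hence $c$ has both gates whenever $c$ and its inputs are visible.

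Finally we count the genes with an input that is not visible. Each input of the root of $\mathbb T$ has one extra child besides its Poisson($K$) children. The above bounds for the second and third conditions therefore also apply to it. Among genes whose inputs satisfy the second condition, each unreliable gene again excludes at most $K^9$. At most $5(K+1)e^{-K}n\le6Ke^{-K}n$ genes are excluded in total, which proves (c). □

### 3.4 Analysis of the Matching

The algorithm does not know the assignment in Proposition 5. We now show that STEP (4) finds most of it. The missing and unassigned gates may be located arbitrarily.

Let $\Gamma$ be the colored multigraph formed by the edges of all the true functions $f_v$. For a nongeneric function, fix any expression in terms of its representative. The inputs of a gene remain independent and uniform after being reordered according to its function. So $\Gamma$ has $n\lfloor K/2\rfloor$ edges with independent uniform endpoints, and these endpoints are independent of the equivalence classes. Put $\ell=\lceil\ln n\rceil$.

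**Proposition 6.** With high probability the following hold.

(a) Every set of $s$ vertices of $\Gamma$, where $1\le s\le n/K^3$, spans fewer than $2s$ edges.

(b) Within the subgraph induced by the vertices of degree at most $K^2$, no subtree with $\ell$ edges has a color-preserving homomorphism into that subgraph that moves every vertex.

(Proof) (a) The failure probability is at most
$$\sum_{s\le n/K^3}\binom ns\binom{n\lfloor K/2\rfloor}{2s}\Big(\frac sn\Big)^{4s}\le\sum_{s\le n/K^3}\Big(\frac{2K^2s}{n}\Big)^s=o(1).$$

(b) Condition on all endpoints. There are at most $nK^{4\ell}$ subtrees, as is seen by describing a depth-first traversal. Each has at most $nK^{2\ell}$ homomorphisms.

Fix one that preserves positions and moves every vertex. An edge and its image then come from different genes, and their colors agree only if these genes have equivalent functions. The subtree uses the functions of at least $\ell/K$ genes, each of which is required to be equivalent to the function of another gene. These requirements contain a forest with at least $\ell/(2K)$ edges. By Proposition 1, they hold with probability at most $\eta^{\ell/(2K)}$. The union bound is
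$$n^2\big(K^6\eta^{1/(2K)}\big)^\ell=o(1).\qquad\square$$

We can now prove the main theorem.

**Theorem 2.** There is a constant $K_0$ such that, for every fixed $K\ge K_0$ and all sufficiently large $n$, the algorithm identifies all but $K^{18}e^{-K}n$ genes of the random network with probability at least $1-2^{3-K}$. The probability is over the network and the choices of the algorithm.

(Proof) Assume the conclusions of Propositions 5 and 6. Call a gene $u$ *faulty* unless all of the following hold.

- It has a first gate $G_u$, and each of its children has both gates.
- Neither $u$ nor $G_u$ is a variable of an unassigned gate.
- Its degree in $\Gamma$ is between $16$ and $K^2$, and its colors are distinct.

The first two conditions exclude at most $K^3e^{-K}n$ genes. Degrees in $\Gamma$ are asymptotically Poisson with mean $K$ or $K-1$, and a given vertex has a repeated color with probability at most $K^2\eta+o(1)$. With high probability, the third condition therefore excludes at most $K^{16}e^{-K}n$ genes. The set $X$ of faulty genes then satisfies $|X|\le K^{17}e^{-K}n$.

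If $u\notin X$, its edges in $\Gamma_1$ are exactly its edges in $\Gamma$. Their images under $v\mapsto G_v$ are exactly the edges of $G_u$ in $\Gamma_2$, with the same colors.

Starting from $X$, repeatedly add a vertex having at least four edges of $\Gamma$ into the current set. If $X$ is nonempty and $|X|$ vertices were added, then $2|X|$ vertices would span at least $4|X|$ edges, contrary to Proposition 6(a). Let $U$ be the complement of the final set. Then $n-|U|\le2|X|$, and every vertex of $U$ has at most three edges leaving $U$.

All pairs $(u,G_u)$ with $u\in U$ are present at the start of STEP (4), and none of them can be the first of these pairs to be deleted. So they all remain.

We claim that no first gate remains paired with two distinct genes $u,u'\in U$. Call two such genes *twins*. They have the same colors, at least $16$ in number. For each twin, at most three colors lead out of $U$, and at most three lead to an absent pair. Thus at least four colors lead from $u,u'$ to genes $w,w'\in U$ that remain paired with a common gate. We have $w\ne w'$, since otherwise $w$ would have a repeated color. So $w,w'$ are twins as well.

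Grow a subtree of $\Gamma$ from $u$, together with a map that starts with $u\mapsto u'$. Whenever one of these colors leads from a vertex of the subtree to a new vertex $w$, add that edge and map $w$ to its twin $w'$. If the process stopped with $s\le\ell$ vertices, those vertices would span at least $2s$ edges, contrary to Proposition 6(a). It therefore reaches $\ell$ edges, contrary to Proposition 6(b). This proves the claim.

If $u\in U$ remains in a second pair, the gate in that pair cannot be $G_v$ for any $v\in U$. There are at most $2|X|+e^{-K}n$ other first gates, and each is paired with at most one member of $U$. Hence all but
$$4|X|+e^{-K}n\le K^{18}e^{-K}n$$
genes $u$ belong to $U$ and remain only in the pair $(u,G_u)$.

For such a gene, a color corresponds to a child $c$. If $u$ has sign $s$ in the first gate of $c$, then Proposition 5(b) and (G4) show that $G_u$ has sign $s'=s\epsilon_u$ in the second gate of $c$. STEP (5) outputs $ss'G_u=\epsilon_uG_u=f_u$, on the correct inputs.

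The total failure probability is at most $5\cdot2^{-K}+o(1)\le2^{3-K}$. □

## 4 Information Theoretic Lower Bounds

The following bounds apply to all adaptive randomized algorithms, regardless of running time. Part (a) is a form of the counting argument in [2]. Part (c) uses the known freezing of random networks of small indegree [12].

**Theorem 3.** Fix $K\ge1$ and consider the random network.

(a) An algorithm making at most $\frac13n\log_2n$ measurements, on any genes, identifies $n/2$ or more genes with nonconstant functions with probability $o(1)$.

(b) An algorithm that measures only the reporter fails to identify at least $e^{-K}n/2$ genes in expectation, for large $n$.

(c) If $K\le2$, an algorithm that measures only the reporter identifies $o(n)$ genes with nonconstant functions in expectation.

(Proof) (a) Fix the random choices of the algorithm. With $M$ measurements it has at most $2^M$ possible outputs. A specified nonconstant function is correct for a gene with probability at most $K/n$, because a specified variable must be among that gene's inputs. These events are independent for different genes. The probability of success is thus at most $2^M2^n(K/n)^{n/2}=o(1)$.

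(b) A gene is an input of no other gene with probability $e^{-K}+o(1)$. If it is also not the reporter, its own inputs and function are independent of all the measurements. Any guess is then correct with probability at most $2^{-2^K}+o(1)\le1/4+o(1)$.

(c) Let $u_d$ be the probability that the read-once formula of depth $d$ with independent uniform functions is nonconstant. For $K=1$ we have $u_{d+1}=u_d/2$. For $K=2$,
$$u_{d+1}=\tfrac12\cdot2u_d(1-u_d)+\tfrac78u_d^2=u_d-u_d^2/8 .$$
In both cases $u_d\to0$.

Fix $d$ and expose the inputs and functions of the at most $2^d$ genes met in unfolding the reporter $d$ times. With probability $1-u_d-o(1)$ the resulting formula is constant. The reporter is then constant from time $d$ onward, and the exposed information determines every possible measurement. Each unexposed gene receives a correct nonconstant function with probability at most $K/n$. The expected number identified is therefore at most $u_dn+o(n)$, and $d$ is arbitrary. □

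## 5 Discussions

A measurement budget of order $n\log n$ identifies a network of bounded indegree when it is spread over all the genes [2]. We have shown that, for random networks of large indegree and chosen initial states, the same order suffices for most of the network when it is spent on a single gene. The algorithm needs neither the name of the reporter nor the meaning of its values. It only asks whether two experiments had the same outcome.

The role of the indegree is reversed in this problem. With complete expression patterns, a larger indegree makes identification more expensive. With one reporter, random networks of indegree at most two hide almost all their wiring. At large indegree, the sensitivity of the dynamics carries local information to the reporter.

The result is a statement of principle. The constant $K_0$ required by the proof is far above biological indegrees, the constants hidden in Theorem 1 are very large, and we report no computational experiments. The method also needs exactly reproducible dynamics and control of the whole initial state.

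The range $3\le K<K_0$ remains open. Damage can grow for every $K\ge3$, but Proposition 2 controls it only when it grows faster than $4^t$. Small $K$ would also require treating symmetric and decomposable functions. It would be interesting to know whether one gene reveals a positive fraction of the network for every $K\ge3$.
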